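# LINEAR VERSUS POLYLOGARITHMIC SAMPLE COMPLEXITY FOR FIRST-PRICE THROTTLING EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An approximate first-price throttling equilibrium can be learned by solving the market formed from sampled auctions. The known sample bound is linear in the number $n$ of bidders, and the optimal dependence on $n$ has been open. We construct markets whose equilibria memorize the sample. They show that the linear bound is tight for this method when bids can be polynomially larger than budgets. With a constant bid-to-budget ratio, the exact empirical equilibrium still needs $\Omega(\sqrt n)$ samples. We then show that a different, deterministic learner needs only $O(\log^4 n)$ fully observed samples at fixed ratio, accuracy and confidence. Every learner needs $\Omega(\log n)$. In all parameters, these last two bounds agree up to polylogarithmic factors.

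## 1 INTRODUCTION

A platform *throttles* an advertiser by admitting her to each auction with some probability $\theta_i$. At equilibrium, no expected payment exceeds its budget, and only advertisers who exhaust their budgets are throttled. The platform does not know the distribution of future auctions, so it must choose $\theta$ from samples. The resulting vector has to satisfy all $n$ budget conditions on new data.

Anonymous (2026) proved that it suffices to shrink the budgets by a factor $1-\delta/4$ and take any $\delta/8$-approximate equilibrium of the sampled market. If no single payment exceeds $R$ times the payer's budget, this gives a population $\delta$-approximate equilibrium with probability $1-\alpha$ from

$$T=O\left(\frac{R}{\delta^2}\left[n+\log\frac n\alpha\right]\right) \tag{1}$$

samples. Their lower bound uses one bidder, and they leave the optimal dependence on $n$ open. We show that the factor $n$ is necessary for their estimator, while the optimal dependence is polylogarithmic.

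**The Statistical Obstacle.** Estimating all payments at one fixed vector costs only a factor $\log n$. An empirical equilibrium, however, depends on the sample. Some bidders' probabilities can record which auctions were observed, so that another bidder wins mostly in those auctions. Treating the bidders one at a time with fresh data would again cost a factor $n$. Our learner instead keeps its estimate between two unknown approximate population equilibria. Each fresh batch halves the distance between them, until they coincide on a grid.

**Main Theorems.** Throughout, an *empirical equilibrium* uses the reduced budgets above, and a vector *fails* if it is not a population $\delta$-approximate equilibrium. We take $\delta$ rational. Section 2 defines the model.

**Theorem 1.1 (Empirical Equilibria Overfit).**

*(a) Let $n\ge200$ and $\delta\le10^{-3}$, and let $R\ge7n^4/\delta$ be an integer. For every $T\le Rn/(250000\,\delta^2)$, there is a single-slot market on which the exact empirical equilibrium fails with probability greater than $1/4$.*

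*(b) Let $R=5$ and $\delta\le1/4$. For every $T\le\sqrt{n/6}$, there is a position-auction market on which the exact empirical equilibrium fails for every sample.*

*(c) Let $R=5$ and $\delta\le1/4$. For every $T\le\delta n/86$, there is a position-auction market on which every sample has a $\delta/8$-approximate empirical equilibrium that fails.*

**Theorem 1.2 (Polylogarithmic Learning).** *Suppose that contexts are fully observed, satisfy the entry conditions (2), and charge at most $s\le n$ bidders at a time. For $0<\delta\le1/2$ and $0<\alpha<1$, a deterministic learner outputs a population $\delta$-approximate equilibrium with probability at least $1-\alpha$ from*

$$T=O\left(\frac{R}{\delta^2}\,\log^3\frac{sR}{\delta}\,\log\frac{sR}{\delta\alpha}\right)$$

*samples. It makes $\mathrm{poly}(n,T)$ evaluations of expected payments in sampled contexts.*

Theorem 1.2 covers position auctions with $s$ slots and matroid auctions of rank $s$. It needs no assumption on ties, conditioning, or the ratios between budgets. For single-slot auctions, the bound does not involve $n$. The learner runs in polynomial time whenever payments can be evaluated in polynomial time, as in rational position auctions.

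**Further Results.** Every learner needs $\Omega(R\delta^{-2}\log(s/\alpha))$ samples for position auctions with $s$ slots, when $R\ge2$, $\delta\le1/8$ and $\alpha\le1/4$ (Theorem 5.1). Theorem 1.2 is therefore optimal up to a factor polylogarithmic in $sR/\delta$. Together with Theorem 1.1(a), this lower bound also shows that (1) is tight for its estimator in $n,R,\delta$ and $\alpha\le1/4$ simultaneously, in the range of part (a). We do not determine the optimal power of the logarithm.

### 1.1 Related Work

**Learning Market Equilibria.** Chen et al. (2021) proved that first-price throttling has a unique equilibrium and gave ascending dynamics for it. The closest work is Anonymous (2026), whose Theorems 5.3 and C.2 give (1) and a lower bound of $\Omega(R\delta^{-2}\log(1/\alpha))$. Their upper bound comes from uniform convergence. The same approach gives bounds nearly linear in the number of goods for Walrasian prices (Hsu et al., 2016) and for dual prices in resource allocation (Teng & Wang, 2026). Hsu et al. also show that the relevant VC dimension is at least linear. Liao & Kroer (2023) prove that empirical first-price *pacing* equilibria are asymptotically locally minimax optimal. Our bounds concern finite samples and worst-case markets.

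**Overfitting and Adaptivity.** Empirical minimization can need far more samples than other methods in stochastic convex optimization (Shalev-Shwartz et al., 2010; Feldman, 2016). We borrow their idea of coordinates that record the sample. In Theorem 1.1(a) and (b), budget constraints force this behavior on the unique equilibrium. Differential privacy answers $k$ adaptive queries from about $\sqrt k$ samples (Bassily et al., 2016; Jung et al., 2020), which is optimal for general queries (Steinke & Ullman, 2015). A direct use of privacy would not give Theorem 1.2. With $n$ equal slots, an equilibrium reveals $n$ means, and releasing these privately takes about $\sqrt n$ samples (Bun et al., 2014).

**Monotone Methods.** Our comparison lemma adapts the uniqueness proof of Anonymous (2026) and is familiar from the theory of M-functions (Rheinboldt, 1970). Changing an estimate only when the data disagree with it substantially is the idea behind the Ladder (Blum & Hardt, 2015). Trapping a monotone system between two earlier states resembles return-point memory (Sethna et al., 1993). Our addition is a bisection that shrinks the trap without observing its endpoints.

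## 2 PRELIMINARIES

There are $n$ bidders with known budgets $B_i>0$. A *context* $Z$ specifies a payment $\pi_i(S)\in[0,RB_i]$ for every participating set $S\subseteq[n]$, with $\pi_i(S)=0$ for $i\notin S$. For each $S$, at most $s$ payments are positive. The bounds $R\ge1$ and $s\in[n]$ are known. We assume the *entry conditions* of Anonymous (2026): for $k\notin S$,

$$\pi_i(S\cup\{k\})\le\pi_i(S)\quad(i\in S),\qquad \pi_k(S\cup\{k\})\ge\sum_{i\in S}\big[\pi_i(S)-\pi_i(S\cup\{k\})\big]. \tag{2}$$

In a *position auction*, participants fill slots of nonincreasing quality in order of their bids, and each pays her bid times her slot's quality. A *single-slot auction* has one slot of quality one. These auctions and first-price matroid auctions satisfy (2) (Anonymous, 2026, Theorem B.14 and Corollary B.19). Averaging payment rules preserves (2).

Bidders participate independently with probabilities $\theta\in[0,1]^n$. Let $f_i(\theta;Z)$ be the expected payment in context $Z$, and let $P_i(\theta)=\mathbb E f_i(\theta;Z)$. The learner sees $T\ge1$ i.i.d. contexts in full. We write $\widehat P_i$ for a sample average of $f_i$.

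**Definition 2.1 (Approximate Equilibrium (Chen et al., 2021)).** A vector $\theta$ is a $\delta$-approximate equilibrium if, for every $i$,

$$P_i(\theta)\le B_i,\qquad \theta_i<1-\delta\implies P_i(\theta)\ge(1-\delta)B_i. \tag{3}$$

The exact equilibrium, with $\delta=0$, exists and is unique under (2) (Anonymous, 2026, Theorem B.4). Empirical equilibria are defined with $\widehat P_i$ and the *reduced budgets* $\widetilde B_i=(1-\delta/4)B_i$.

A bidder's expected payment is $\theta_i$ times her *conditional payment* given entry. The latter is at most $RB_i$, does not depend on $\theta_i$, and is nonincreasing in the other coordinates. If $C_i$ is her empirical conditional payment divided by $\widetilde B_i$, the exact empirical equilibrium satisfies

$$\theta_i=1/\max\{1,C_i\}. \tag{4}$$

## 3 MARKETS THAT MEMORIZE THE SAMPLE

Both constructions contain an *observer* $o$ whose conditional payment is larger on the sample than in the population. She is throttled too much and then underspends. We specify the reduced budgets, which determine the true ones. Unused bidders always bid zero.

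### 3.1 Position Auctions with Bounded Bids

*Proof of Theorem 1.1(b) and (c).* Fix an integer $g\ge1$. Take $4T$ groups of $g$ *sensors*, another $g$ bidders called *buffers*, and the observer. Buffers have reduced budget 3, and all other bidders have reduced budget 1. There are $n$ slots. The first $g$ have quality 1 and the rest have quality $1/2$.

A context is a uniformly random $j\in[4T]$. In context $j$, group $j$ bids 5, the observer bids 4, the buffers bid 3, and all other sensors bid 2. Thus $R=5$ is valid. Let $\nu_j$ be the sample frequency of $j$.

Let the buffers participate fully. A participating sensor then pays 5 in her own context and 1 in every other context, so her empirical conditional payment is $1+4\nu_j$. For $\varepsilon\in\{0,\delta/8\}$, give each sensor of group $j$ the probability

$$y_j=\begin{cases}1,&\nu_j=0,\\ (1-\varepsilon)/(1+4\nu_j),&\nu_j>0.\end{cases}$$

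In context $j$, a participating observer pays 2 if all of group $j$ participates, and 4 otherwise. Hence $C_o=4-2\sum_j\nu_jy_j^g\ge2$. Set $\theta_o=1/C_o$. The resulting vector is an $\varepsilon$-approximate empirical equilibrium, and for $\varepsilon=0$ it is the exact one.

Every sampled $j$ has $\nu_j\ge1/T$, so

$$y_j^g\le\frac{e^{-\varepsilon g}}{1+4g/T}.$$

For (b), take $\varepsilon=0$ and $g=T$. For (c), take $\varepsilon=\delta/8$ and $g=\lceil16/\delta\rceil$. In both cases $y_j^g\le1/5$, and therefore $C_o\ge18/5$.

At least three quarters of the contexts are unsampled, and in these the observer pays 2. Her population conditional payment is thus at most $5/2$. It follows that

$$\theta_o\le\frac5{18}<1-\delta,\qquad P_o(\theta)\le\frac{25}{36}<(1-\delta)B_o,$$

which violates (3). The construction uses $(4T+1)g+1$ bidders. This is at most $6T^2\le n$ in (b) and at most $86T/\delta\le n$ in (c). □

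### 3.2 The Full Rate in Single-Slot Auctions

To obtain the factor $R/\delta^2$ as well, we use $\Theta(n)$ rare contexts, each observed $\Theta(\delta^{-2})$ times. Three bidders per rare context detect whether it is overrepresented, and they block the observer unless it is.

*Proof of Theorem 1.1(a).* Put $m=\lfloor(n-1)/3\rfloor\ge\max\{64,n/4\}$. If $T<3200m^4/\delta^2$, then $T<R/(172\delta^2)$. In this case Theorem 5.1 with $s=1$ and $\alpha=1/4$ gives the claim. We may therefore assume

$$\frac{3200m^4}{\delta^2}\le T\le\frac{Rm}{57600\,\delta^2}. \tag{5}$$

**Construction.** Set $\varepsilon=\delta/m$, $\lambda=1/(900\delta^2)$ and $q=\lambda/T$. Then $mq\le1/2$. For each $j\in[m]$, introduce a detector $d_j$, a threshold bidder $t_j$ and an amplifier $a_j$. Their reduced budgets are $(2R)^3$, $(2R)^2$ and $2R$, respectively. The observer's reduced budget is 1. The table lists all positive bids, each as a multiple of the bidder's reduced budget.

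| Context | Probability | $d_j$ | $t_j$ | $a_j$ | $o$ |
|---|---|---|---|---|---|
| $D_j$ | $1/(4m)$ | $8(m-1)$ | $4m/(1+2\varepsilon)$ | | |
| $A_j$ | $1/(4m)$ | | $2m/(1+2\varepsilon)$ | $12m/\varepsilon$ | |
| $H_j$ | $q$ | $2/(mq)$ | | $1$ | $64/(mq)$ |

With the remaining probability, all bids are zero. Every multiple lies in $[1,R]$, by (5) and $R\ge12m^2/\delta$. The payment bound therefore holds, and the actual bids decrease strictly from left to right in each row.

Let $\rho(Z)$ be the sample frequency of $Z$ divided by its probability. Let $\theta$ be the exact empirical equilibrium, and write $\bar\theta_i=1-\theta_i$. Then

$$\begin{aligned}
C_{d_j}&=2(1-1/m)\,\rho(D_j)+2\rho(H_j)/m,\\
C_{t_j}&=\big[\rho(D_j)\bar\theta_{d_j}+\rho(A_j)/2\big]/(1+2\varepsilon),\\
C_{a_j}&=3\rho(A_j)\bar\theta_{t_j}/\varepsilon+q\rho(H_j)\bar\theta_{d_j},\\
C_o&=\frac{64}{m}\sum_j\rho(H_j)\,\bar\theta_{d_j}\bar\theta_{a_j}.
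\end{aligned} \tag{6}$$

**Two Sampling Events.** Let $E_1$ be the event that all $\rho(D_j)$ and $\rho(A_j)$ are within $\varepsilon/10$ of 1. Each has variance at most $4m/T$. Chebyshev's inequality and a union bound give

$$\Pr(E_1^c)\le\frac{800m^4}{T\delta^2}\le\frac14.$$

Call $j$ *heavy* if $\rho(H_j)\ge1+8\delta$, and let $E_2$ be the event that at least $m/8$ indices are heavy. The count of $H_j$ is binomial with mean $\lambda$ and variance $\sigma^2\ge\lambda/2$. In particular, $\sigma\ge23$ and $8\delta\lambda\le\sigma/2$. By the Berry–Esseen theorem, the standardized binomial distribution function is within $1/\sigma$ of the normal one (Shevtsova, 2011). Each $j$ is thus heavy with probability at least $0.308-1/23>1/4$.

Increasing functions of distinct multinomial counts are nonpositively correlated (Joag-Dev & Proschan, 1983). The number of heavy indices therefore has variance at most $m/4$, and $\Pr(E_2^c)\le16/m\le1/4$. We work on $E_1\cap E_2$, which has probability at least $1/2$.

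**Detection.** Write $C_{d_j}=2(1+v_j)$. On $E_1$, the number $v_j$ is within $\varepsilon/10$ of $(\rho(H_j)-1)/m$. In particular $v_j>-1/2$, so (4) gives

$$\bar\theta_{d_j}=\frac12+\frac{v_j}{2(1+v_j)},$$

which is increasing in $v_j$.

Suppose that $\rho(H_j)\le1+2\delta$. Then $v_j\le2.1\varepsilon$, and

$$(1+2\varepsilon)C_{t_j}\le(1+0.1\varepsilon)(1+1.05\varepsilon)<1+2\varepsilon.$$

Hence $\bar\theta_{t_j}=0$. Since $q\rho(H_j)$ is a sample frequency, $C_{a_j}\le1$, and so $\bar\theta_{a_j}=0$.

Suppose instead that $j$ is heavy. Then $v_j\ge7.9\varepsilon$. Using $\varepsilon\le10^{-3}$, we obtain $\bar\theta_{d_j}\ge1/2+3.9\varepsilon$ and

$$(1+2\varepsilon)C_{t_j}\ge(1-0.1\varepsilon)(1+3.9\varepsilon)\ge1+3.7\varepsilon.$$

Hence $\bar\theta_{t_j}\ge\varepsilon$. This gives $C_{a_j}\ge2$ and $\bar\theta_{a_j}\ge1/2$.

**The Observer's Error.** The heavy indices alone give $C_o\ge(64/m)(m/8)/4=2$. Thus $\theta_o\le1/2$ and $\widehat P_o(\theta)=1$. Every nonzero term of $C_o$ in (6) has $\rho(H_j)>1+2\delta$, and passing to the population replaces this factor by 1. Consequently,

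$$P_o(\theta)\le\frac1{1+2\delta}<(1-\delta)B_o,$$

which violates (3). □

## 4 ANCHORED BISECTION

The learner works in phases, each with a fresh batch. The previous estimate serves as an *anchor*: a bidder leaves her anchor probability only when her payment would otherwise fall outside a band. We first show that shifting the band orders the resulting vectors. We then use this order to bisect.

Write $p_i=P_i/B_i$ and $\widehat p_i=\widehat P_i/B_i$, so that $\sum_ip_i(\theta)\le sR$ for every $\theta$. Set

$$L=\left\lceil2\log_2\frac{200sR^2}{\delta}\right\rceil,\quad \gamma=\frac{\delta}{44L},\quad h=\frac1{\lceil R/\gamma\rceil},\quad N=\left\lceil\frac{3R}{\gamma^2}\log\frac{144LsR}{\gamma\alpha}\right\rceil. \tag{7}$$

There will be $L$ batches of size $N$. Let $\kappa=1-\delta/2$ and $\mathcal G=\{0,h,2h,\dots,1\}^n$, and write $|y|=\sum_iy_i$.

### 4.1 A Comparison Principle

**Lemma 4.1 (Comparison).** *Let $Q$ be the expected payment map of a rule satisfying (2), and let $v,y\in[0,1]^n$. Suppose that $I=\{i:v_i>y_i\}$ contains a bidder $k$ with $Q_k(y)>0$. Then $Q_i(v)>Q_i(y)$ for some $i\in I$.*

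*Proof.* Put $F=\sum_{i\in I}Q_i$. For $l\in I$, let $S$ be the random set of participants other than $l$. Then

$$\partial_lF=\mathbb E\Big[\pi_l(S\cup\{l\})-\sum_{i\in I\cap S}\big(\pi_i(S)-\pi_i(S\cup\{l\})\big)\Big],$$

and (2) makes the bracket nonnegative.

Now take $l=k$ at the point $y$. The event $S\cap I=\varnothing$ has positive probability, because $y_i<1$ on $I$. Removing competitors cannot lower $k$'s payment, so the conditional mean of the bracket on this event is at least $Q_k(y)/y_k>0$. Hence $\partial_kF(y)>0$.

Move from $y$ to $v$ by raising coordinate $k$, then raising the rest of $I$, and finally lowering the coordinates outside $I$. The first move strictly increases $F$, which is affine in that coordinate. The second cannot decrease $F$. Neither can the third, by the first condition in (2). Thus $F(v)>F(y)$. □

### 4.2 Anchored Ascent

Fix a phase $k\in[L]$ and an anchor $x\in\mathcal G$. Give bidder $i$ the nonincreasing spending target

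$$\tau_i(t)=\begin{cases}\kappa+(22k-11)\gamma,&t\le x_i,\\ \kappa-(22k-11)\gamma,&t>x_i.\end{cases} \tag{8}$$

We shift these targets by $r\gamma$ for integers $|r|\le11$. All shifted targets satisfy

$$1-\delta\le\kappa-22k\gamma\le\tau_i(t)+r\gamma\le\kappa+22k\gamma\le1. \tag{9}$$

Let $\phi$ be either $p$ or $\widehat p$. Call $y\in\mathcal G$

- *$r$-low for $\phi$* if $\phi_i(y)\le\tau_i(y_i)+r\gamma$ for every $i$;
- *$r$-high for $\phi$* if $\phi_i(y)\ge\tau_i(y_i+h)+r\gamma$ whenever $y_i<1$.

**Lemma 4.2 (Order).** *If $v$ is $r$-low and $y$ is $r$-high for the same $\phi$, then $v\le y$.*

*Proof.* If $v_i>y_i$, then $v_i\ge y_i+h$, so

$$\phi_i(v)\le\tau_i(v_i)+r\gamma\le\tau_i(y_i+h)+r\gamma\le\phi_i(y).$$

Also $\phi_i(y)>0$ by (9). If any such coordinate exists, multiplying by the budgets contradicts Lemma 4.1. □

For $|r|\le10$, define $\mathsf{Ascent}(\phi,r)$ as follows. Start at $y=0$. While some $i$ has $y_i<1$ and

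$$\phi_i(y+he_i)\le\tau_i(y_i+h)+r\gamma,$$

add $h$ to $y_i$ for the smallest such $i$. Here $e_i$ is the $i$th unit vector. The procedure stops after at most $n/h$ increases and returns $y$.

**Lemma 4.3 (Ascent).** *The output of $\mathsf{Ascent}(\phi,r)$ is $r$-low and $(r-1)$-high for $\phi$.*

*Proof.* The zero vector is $r$-low by (9). An increase preserves the mover's inequality by the test, and it cannot raise another bidder's payment. At termination, every $i$ with $y_i<1$ fails the test. Since $\phi_i(y)\ge\phi_i(y+he_i)-Rh$ and $Rh\le\gamma$, the output is $(r-1)$-high. □

### 4.3 The Learner

**Algorithm 1** Anchored bisection

1. Set $x^0=0$.
2. For $k=1,\dots,L$:
   - Form $\widehat p$ from $N$ fresh contexts, and form the targets (8) with anchor $x^{k-1}$.
   - Compute $z^j=\mathsf{Ascent}(\widehat p,2j)$ for $j\in\{-4,-2,0,2,4\}$.
   - If $|z^0|-|z^{-4}|\le|z^4|-|z^0|$, set $x^k=z^{-2}$. Otherwise set $x^k=z^2$.
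3. Return $x^L$.

For the analysis only, define in each phase the six population points

$$z^j=\mathsf{Ascent}(p,2j),\qquad j\in\{-5,-3,-1,1,3,5\}.$$

They depend on the anchor but not on the current batch. By Lemma 4.3 and (9), each of them is a vector $y$ satisfying

$$p_i(y)\le\kappa+22k\gamma\le1,\qquad y_i<1\implies p_i(y)\ge\kappa-22k\gamma\ge1-\delta. \tag{10}$$

In particular, each is a population $\delta$-approximate equilibrium. We need the batch to be accurate only at these six points. Appendix A proves the following estimate.

**Lemma 4.4 (Concentration at One Point).** *If $y$ is fixed and $p_i(y)\le1$ for all $i$, then a batch of size $N$ satisfies $\|\widehat p(y)-p(y)\|_\infty\le\gamma$ with probability at least $1-\alpha/(6L)$.*

### 4.4 Correctness and Sample Complexity

*Proof of Theorem 1.2.* Apply Lemma 4.4 in each phase, conditionally on the earlier batches. With probability at least $1-\alpha$, every batch is $\gamma$-accurate at its six population points. Assume this event.

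**Interlacing.** Fix a phase and an odd $j$. If $j<5$, then Lemma 4.3 and the accuracy of the batch make $z^j$ a $(2j+1)$-low point for $\widehat p$. The point $z^{j+1}$ is $(2j+1)$-high for $\widehat p$. Similarly, if $j>-5$, then $z^j$ is $(2j-2)$-high and $z^{j-1}$ is $(2j-2)$-low for $\widehat p$. Lemma 4.2 gives

$$z^{-5}\le z^{-4}\le\dots\le z^4\le z^5. \tag{11}$$

If phase $k$ selects $x^k=z^j$, put $\ell^k=z^{j-1}$ and $u^k=z^{j+1}$. Then $\ell^k\le x^k\le u^k$, and both endpoints satisfy (10).

**Nesting.** Consider a phase $k\ge2$. Since $\ell^{k-1}$ lies below the anchor, (8) and the bound (10) from phase $k-1$ give

$$p_i(\ell^{k-1})\le\kappa+22(k-1)\gamma=\tau_i(\ell^{k-1}_i)-11\gamma.$$

Thus $\ell^{k-1}$ is $(-11)$-low for $p$, while $z^{-5}$ is $(-11)$-high for $p$. Since $u^{k-1}$ lies above the anchor, every $i$ with $u_i^{k-1}<1$ satisfies

$$p_i(u^{k-1})\ge\kappa-22(k-1)\gamma=\tau_i(u^{k-1}_i+h)+11\gamma.$$

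Thus $u^{k-1}$ is $10$-high for $p$, while $z^5$ is $10$-low for $p$. By Lemma 4.2,

$$\ell^{k-1}\le z^{-5}\le z^5\le u^{k-1}. \tag{12}$$

**Halving.** Let $W_k=|u^k|-|\ell^k|$. If phase $k\ge2$ selects $z^j$, then (11), the selection rule and (12) yield

$$W_k\le|z^{j+2}|-|z^{j-2}|\le\tfrac12\big(|z^4|-|z^{-4}|\big)\le\tfrac12W_{k-1}.$$

By (10), every $i$ with $\ell_i^1<1$ has $p_i(\ell^1)\ge1/2$. There are at most $2sR$ such bidders, so $W_1\le2sR$ and $W_L\le4sR\,2^{-L}$.

From (7) we have $1/h\le45LR/\delta$ and $2^{L/2}\ge\max\{L,200sR^2/\delta\}$. Therefore

$$\frac{W_L}{h}\le\frac{180LsR^2}{\delta\,2^L}<1.$$

Two ordered grid points whose coordinate sums differ by less than $h$ are equal. Hence $\ell^L=x^L=u^L$. The output satisfies (10) and is a population $\delta$-approximate equilibrium.

**Cost.** The learner uses $T=LN$ contexts, which is the stated bound because $L=O(\log(sR/\delta))$. It runs $5L$ ascents, each with $O(n^2/h)$ tests on a batch of size $N$. Since $1/h\le N$, this takes $\mathrm{poly}(n,T)$ payment evaluations, all at points of $\mathcal G$. □

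## 5 A LOWER BOUND FOR EVERY LEARNER

A logarithmic dependence on the number of slots cannot be removed. We hide the one-bidder instance of Anonymous (2026, Theorem C.2) among $s$ bidders and apply a standard multiple-testing argument.

**Theorem 5.1 (Logarithmic Lower Bound).** *Let $R\ge2$ be an integer, $0<\delta\le1/8$ and $0<\alpha\le1/4$. Suppose that a possibly randomized learner fails with probability at most $\alpha$ on every position-auction market with $s\le n$ slots and payment bound $R$. Then*

$$T\ge\frac{R}{172\,\delta^2}\log\frac s\alpha.$$

*Proof.* Use $s$ slots of quality one and $s$ bidders with unit budgets. Any other bidders bid zero. Independently of the others, bidder $i\in[s]$ bids $R$ with probability $\mu_i/R$ and zero otherwise. Then $P_i(\theta)=\mu_i\theta_i$. Under the law $\mathbb P_0$, all $\mu_i$ equal $1-2\delta$. The law $\mathbb P_i$ changes only $\mu_i$, to $1+2\delta$.

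Let $E_i$ be the event that $i$ is the only bidder in $[s]$ whose output probability is below $1-\delta$. By (3), success requires $\theta_k\ge1-\delta$ when $\mu_k=1-2\delta$. It requires $\theta_k\le1/(1+2\delta)<1-\delta$ when $\mu_k=1+2\delta$. Hence $\mathbb P_i(E_i)\ge1-\alpha$. Under $\mathbb P_0$, the events $E_i$ are disjoint failures, so some $i$ has $\mathbb P_0(E_i)\le\alpha/s$.

With $q_\pm=(1\pm2\delta)/R$, the Kullback–Leibler divergence of one sample under $\mathbb P_i$ from one sample under $\mathbb P_0$ is at most

$$\frac{(q_+-q_-)^2}{q_-(1-q_-)}\le\frac{43\delta^2}{R}.$$

The binary divergence satisfies $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$. Data processing through $E_i$ therefore gives

$$\frac{43\delta^2T}{R}\ge(1-\alpha)\log\frac s\alpha-\log2\ge\frac14\log\frac s\alpha.\qquad□$$

## 6 CONCLUSION

The linear term in the known sample bound is a real cost of solving the empirical market, and an exact solution does not avoid it. The same entry conditions that make the equilibrium unique allow a different learner to replace this term by a polylogarithmic one. For position auctions at fixed $R\ge2$ and fixed small $\delta,\alpha$, the worst-case sample complexity lies between $\Omega(\log n)$ and $O(\log^4n)$. The exact exponent remains open. So does the worst case of the exact empirical equilibrium in this regime, which lies between $\Omega(\sqrt n)$ and $O(n)$.

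## A PROOF OF THE CONCENTRATION LEMMA

A plain union bound would introduce a factor $\log n$. We avoid it by using the bound on total normalized spending.

*Proof of Lemma 4.4.* Put $\mu_i=p_i(y)$, so that $\mu_i\le1$ and $\sum_i\mu_i\le sR$. Each $\widehat p_i(y)$ averages $N$ independent variables in $[0,R]$ with mean $\mu_i$ and variance at most $R$. We use the Bernstein and Chernoff inequalities (Boucheron et al., 2013).

At most $e^2sR/\gamma$ bidders have $\mu_i>\gamma/e^2$. For each of them, Bernstein's inequality gives

$$\Pr\big(|\widehat p_i(y)-\mu_i|>\gamma\big)\le2\exp\left(-\frac{N\gamma^2}{2R+2R\gamma/3}\right)\le2e^{-N\gamma^2/(3R)}.$$

For any other bidder, a deviation larger than $\gamma$ requires $\widehat p_i(y)>\gamma$. Since $N\gamma/R\ge1$ and $e\mu_i/\gamma\le1/e$, the multiplicative Chernoff bound gives

$$\Pr\big(\widehat p_i(y)>\gamma\big)\le\left(\frac{e\mu_i}{\gamma}\right)^{N\gamma/R}\le\frac{e^2\mu_i}{\gamma}\,e^{-N\gamma/R}.$$

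Summing over both kinds of bidders and using (7), the failure probability is at most

$$\frac{3e^2sR}{\gamma}\,e^{-N\gamma^2/(3R)}\le\frac{24sR}{\gamma}\cdot\frac{\gamma\alpha}{144LsR}=\frac{\alpha}{6L}.\qquad□$$
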